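\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\Box$\bigskip}

\title{Limits of Single--Species Viable Control\\ for Ecosystem Management Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study discrete--time ecosystem models with one harvesting effort per species, under minimal biomass and minimal catch constraints. For favorable thresholds, the viability kernel is known explicitly, together with a viable feedback in which each effort reacts to the other species. We ask how much of this remains when each effort may depend only on its own species. We bound the volume of the initial states kept viable by any such policy, even nonlinear and with unlimited memory. For a Gompertz food chain with $n$ species and interaction strength $s\geq 1$, the best share of the kernel is $s^{-n(n-1)/2}$, up to a factor $e^{o(n^2)}$ uniform in $s$. For a Lotka--Volterra chain with fixed $s\geq 2$, it is $e^{-\Theta(n^2)}$. We also determine the sign patterns for which smooth, stationary, memoryless single--species rules are locally viable at all steady states of all models: each strongly connected component must be a path of predator--prey links. The Peruvian hake--anchovy model serves as an illustration.
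\end{abstract}

\noindent{\bf Key words:} viability; decentralized control; food chain; ecosystem management; inverse eigenvalue problem.

\tableofcontents

\section{Introduction}

Our subject is the control system $x_i(t+1)=x_i(t)R_i\big(x(t),u_i(t)\big)$, $i=1,\ldots,n$, where $x_i$ is the biomass of species $i$ and $u_i$ is the effort applied to it. Biomasses and catches must stay above given thresholds at all times. The initial states from which this can be done form the viability kernel \citep{Aubin}.

\citet{ODOT} found an explicit expression of this kernel, valid as soon as no species declines when all biomasses and catches are at their thresholds. They also gave a viable feedback. Their result leads to the ecosystem viable yields of \citet{DOOT}. Uncertainty is treated in \citep{RD}, and sets of sustainable thresholds in \citep{GHP}.

The expression of the kernel rests on each species having its own harvesting device. The feedback needs more: whoever sets the effort on one species must know the biomasses of its prey, predators and competitors. A natural improvement would be to let each species have its own management rule as well, based on surveys of that species alone. We show how far such an improvement can go.

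First, we bound the volume of the initial states that one single--species policy can keep viable, in terms of the interaction strengths along a unique shortest path of the food web (Proposition~\ref{pr:bound}). The bound holds for all measurable policies, with memory and time dependence. For a Gompertz chain with $n$ species and strength $s\geq1$, we construct a policy which nearly attains it. The best share $\sigma$ of the kernel satisfies
\[
\log\sigma=-\frac{n(n-1)}{2}\log s+O\big(n^{3/2}\sqrt{\log n}\,\big)
\]
uniformly in $s$ (Proposition~\ref{pr:gompertz}). For a Lotka--Volterra chain with fixed $s\geq2$, we obtain the order $-n^2$ of $\log\sigma$, but not the constant (Corollary~\ref{cor:LV}).

Second, we ask only for viability near a steady state, but with rules of the simplest kind, $u_i=\psi_i(x_i)$ with $\psi_i$ smooth. Such rules exist for all models with a given sign pattern if and only if each strongly connected component of the pattern is a path of predator--prey links (Proposition~\ref{pr:patterns}). Thus a food chain of any length can be managed in this way, however strong its interactions. Two competitors, or one prey with three predators, sometimes cannot.
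\medskip

In control theory, single--species policies are called decentralized. Stabilization of linear systems by decentralized controllers with memory or time dependence is classical \citep{WD,AM}. For constrained systems, the loss of safety due to decentralization is discussed in \citep{Kim}, and sufficient conditions for safety are given in \citep{LB}. Amplification of perturbations along a chain is familiar for linearly controlled vehicle strings \citep{SPH}. We know of no earlier matching bounds, over all decentralized policies, on the share of a viability kernel.

Our second question leads to moving the eigenvalues of a matrix by changing only its diagonal. With a complex diagonal, any spectrum can be obtained \citep{Friedland}, but efforts are real. The real tridiagonal case that we need is known from the theory of the Toda lattice \citep{Givental,Rietsch,OConnell}; our contribution is its use for control and the converse, which gives the classification. The problem differs from qualitative stability \citep{QR,May}, where no entry may be chosen, and from spectrally arbitrary patterns \citep{DJOV}, where all magnitudes may be.
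\medskip

Section~\ref{sec:viability} recalls the viability kernel and defines the share secured by a policy. The bound, the classification and the two food chains are in Section~\ref{sec:main}. In Section~\ref{sec:peru}, we return to the hake--anchovy model of \citet{ODOT}.

\section{Discrete--time viability with partial information}
\label{sec:viability}

Take a system $x(t+1)=f\big(x(t),u(t)\big)$, with state and control in $\RR^n$ and $f$ continuous, and a closed \emph{acceptable set} $\DD\subset\RR^n\times\RR^n$. A trajectory is \emph{acceptable} if $\big(x(t),u(t)\big)\in\DD$ for all $t\in\NN$. The \emph{viability kernel} $\VV=\VV(f,\DD)$ is the set of initial states of acceptable trajectories. Every state on an acceptable trajectory belongs to $\VV$.

A \emph{policy} $\psi$ gives $u(t)$ as a Borel function of $x(0),\ldots,x(t)$, for each $t$. The set $\VV^\psi$ \emph{secured} by $\psi$ consists of the initial states from which $\psi$ produces an acceptable trajectory. It is a Borel subset of $\VV$. A \emph{single--species policy} is one of the form
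\begin{equation}
u_i(t)=\psi_{i,t}\big(x_i(0),\ldots,x_i(t)\big)\;,\qquad i=1,\ldots,n\;.
\label{eq:policy}
\end{equation}
The functions $\psi_{i,t}$ may be designed jointly, with full knowledge of $f$ and $\DD$. Only the observations are restricted.

Open--loop controls have the form~\eqref{eq:policy}, so each point of $\VV$ is secured by some single--species policy. The question is how many points the same policy can secure. When $0<\vol\VV<\infty$, we define the \emph{single--species share}
\begin{equation}
\sigma:=\sup_{\psi}\frac{\vol\VV^\psi}{\vol\VV}\;,
\label{eq:share}
\end{equation}
the supremum being over single--species policies. This is the best probability of success when the policy is fixed first and the initial state is then drawn uniformly from the kernel.

\section{Single--species control of nonlinear ecosystem models}
\label{sec:main}

We begin with two results for generic models. Then we apply them to Gompertz and Lotka--Volterra food chains.

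\subsection{Dynamics, constraints and the viability kernel}

The dynamics is
\begin{equation}
x_i(t+1)=x_i(t)R_i\big(x(t),u_i(t)\big)\;,\qquad i=1,\ldots,n\;.
\label{eq:model}
\end{equation}
Throughout, each growth coefficient $R_i$ is $C^1$ on $(0,\infty)^n\times\RR$, with $\partial R_i/\partial u_i<0$ and $\lim_{u_i\to+\infty}R_i\leq0$. The model is \emph{Lotka--Volterra} if each $R_i$ is an affine function of $x$, minus $u_i$. Given thresholds $x_i^\flat>0$ and $Y_i^\flat\geq0$, the acceptable set is
\begin{equation}
\DD=\{(x,u)\mid x_i\geq x_i^\flat,\ u_ix_i\geq Y_i^\flat\ \text{ for all } i\}\;.
\label{eq:D}
\end{equation}

Suppose that
\begin{equation}
R_i\big(x^\flat,Y_i^\flat/x_i^\flat\big)\geq1\quad\text{for all } i\;.
\label{eq:corner}
\end{equation}
Then
\begin{equation}
\VV=\{x\mid x_i\geq x_i^\flat,\ x_iR_i(x,Y_i^\flat/x_i)\geq x_i^\flat\ \text{ for all } i\}\;.
\label{eq:kernel}
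\end{equation}
This is Proposition~1 of \citet{ODOT}, who prove it for $n=2$ and note that it extends to any $n$. The inequalities are necessary because $R_i$ decreases with the effort. They are sufficient because the efforts $\hat u_i(x)$ defined by $x_iR_i(x,\hat u_i(x))=x_i^\flat$ are then acceptable, and lead to $x^\flat$, which satisfies the same inequalities by~\eqref{eq:corner}. So the feedback $\hat u$ secures the whole kernel. In general, it is not a single--species policy.

\subsection{Volume secured by a single--species policy}

We may work with biomasses or with their logarithms. Let $\xi_i=x_i+\text{constant}$ for all $i$ or, if the $R_i$ are positive, let $\xi_i=\log x_i$ for all $i$. Write~\eqref{eq:model} as $\xi_i(t+1)=g_i\big(\xi(t),u_i(t)\big)$. Volumes are measured in the coordinates $\xi$. For $j\neq i$, draw an arc $j\to i$ when $R_i$ depends on $x_j$.

\begin{proposition}
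\label{pr:bound}
Assume that $1\to2\to\cdots\to m$ is the unique shortest directed path from species $1$ to species $m$, and that
\begin{equation}
\left|\frac{\partial g_i}{\partial\xi_{i-1}}\right|\geq\gamma_i>0\quad\text{whenever } x\geq x^\flat\;,\qquad i=2,\ldots,m\;.
\label{eq:gamma}
\end{equation}
Assume also that, on $\VV$, the coordinate $\xi_m$ stays in an interval of length $\omega$. Then, for every single--species policy $\psi$ and all values of $\xi_{m+1},\ldots,\xi_n$, the corresponding section of $\VV^\psi$ has $m$--dimensional volume at most
\begin{equation}
\omega^m\prod_{i=2}^m\gamma_i^{-(i-1)}\;.
\label{eq:bound}
\end{equation}
\end{proposition}

The assumption on the path holds for every directed path in a food web whose underlying graph is a tree. For a Lotka--Volterra model in biomass coordinates, one may take $\gamma_i=x_i^\flat\,|\partial R_i/\partial x_{i-1}|$. The idea of the proof is that a perturbation moves along the path by one species per period, and reaches each species before its manager has seen any sign of it.
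\medskip

\begin{proof}
Fix $k\leq m$. Take two initial states in $\VV^\psi$ which agree in all coordinates of index larger than $k$, and let $\Delta(t)$ be the difference of their trajectories. Let $\dist(i)$ be the least length of a directed path from $\{1,\ldots,k\}$ to $i$. We claim that
\begin{equation}
\Delta_i(t)=0\quad\text{for } t<\dist(i)\;.
\label{eq:cone}
\end{equation}
This holds for $t=0$. Suppose that it holds up to time $t$, and that $t+1<\dist(i)$. The two histories of species $i$ agree up to time $t$, hence so do the efforts $u_i(t)$, by~\eqref{eq:policy}. Each $j$ with $j\to i$ has $\dist(j)>t$, so that $\Delta_j(t)=0$. Therefore $\Delta_i(t+1)=0$.

Now let $k<i\leq m$. We have $\dist(i)=i-k$, since a smaller value would give a walk from $1$ to $m$ of length less than $m-1$. If $j\to i$ and $j\neq i-1$, then $\dist(j)\geq i-k$. Otherwise there would be a walk from $1$ to $m$ through the arc $j\to i$, of length at most
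\[
(k-1)+(i-k-1)+1+(m-i)=m-1\;,
\]
contrary to uniqueness. By~\eqref{eq:cone}, at time $i-k-1$, all the variables on which $g_i$ depends, including the effort, agree on the two trajectories, except possibly $\xi_{i-1}$. The mean value theorem and~\eqref{eq:gamma} give
\[
|\Delta_i(i-k)|\geq\gamma_i\,|\Delta_{i-1}(i-k-1)|\;.
\]
Both trajectories stay in $\VV$, so that $|\Delta_m(m-k)|\leq\omega$. Hence
\begin{equation}
|\Delta_k(0)|\leq\ell_k:=\frac{\omega}{\gamma_{k+1}\cdots\gamma_m}\;.
\label{eq:width}
\end{equation}

Thus, once $\xi_{k+1},\ldots,\xi_n$ are fixed, the values of $\xi_k$ on $\VV^\psi$ lie in one interval of length $\ell_k$, whatever $\xi_1,\ldots,\xi_{k-1}$. Integrating the indicator of $\VV^\psi$ successively in $\xi_1,\ldots,\xi_m$, we obtain at most $\ell_1\cdots\ell_m$, which is~\eqref{eq:bound}.
\end{proof}

\subsection{Sign patterns for which single--species rules suffice locally}

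A \emph{steady state} is a pair $(x^\star,u^\star)$ with positive coordinates such that $R_i(x^\star,u_i^\star)=1$ for all $i$. Its yields are $Y_i^\star=u_i^\star x_i^\star$. We say that a feedback $u=\psi(x)$ \emph{sustains} the steady state if $\VV^\psi$ contains a neighborhood of $x^\star$ for all thresholds such that $x_i^\flat<x_i^\star$ and $Y_i^\flat<Y_i^\star$ for every $i$. The neighborhood may depend on the thresholds. The feedback $\hat u$, aimed at $x^\star$ instead of $x^\flat$, always sustains the steady state.

A \emph{single--species rule} is a feedback $u_i=\psi_i(x_i)$, with $\psi_i$ of class $C^1$ near $x_i^\star$.

The \emph{interaction matrix} $A$ of the steady state has a zero diagonal and entries
\[
a_{ij}=x_i^\star\,\frac{\partial R_i}{\partial x_j}(x^\star,u_i^\star)\;,\qquad i\neq j\;.
\]
Its \emph{sign pattern} records which entries are positive, negative or zero. The graph of the pattern has an arc $j\to i$ when $a_{ij}\neq0$. Two species form a \emph{predator--prey link} when $a_{ij}a_{ji}<0$. A set of species is a \emph{predator--prey path} if it can be ordered so that consecutive species form predator--prey links and there are no other arcs within the set. Examples are one species alone, a food chain, and two predators sharing a prey.

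\begin{proposition}
\label{pr:patterns}
For a given sign pattern, the following are equivalent.
\begin{enumerate}
\item[(i)] In every model~\eqref{eq:model}, every steady state with this pattern is sustained by some single--species rule.
\item[(ii)] The same holds in every Lotka--Volterra model.
\item[(iii)] Each strongly connected component of the pattern is a predator--prey path.
\end{enumerate}
Under (iii), the rule can be chosen affine, and such that the Jacobian of the closed--loop system at $x^\star$ is nilpotent.
\end{proposition}

No bound is placed on the strength of the interactions. Smoothness and the absence of memory and of time dependence are part of the statement, unlike in Proposition~\ref{pr:bound}. The proof uses three lemmas. The first one links viability to the spectral radius $\rho$. It needs an argument because the constraints~\eqref{eq:D} are only lower bounds.

If a single--species rule satisfies $\psi(x^\star)=u^\star$, the closed--loop Jacobian at $x^\star$ is $A+D$, where $D=\diag(d_i)$ and
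\begin{equation}
d_i=1+x_i^\star\left(\frac{\partial R_i}{\partial x_i}+\frac{\partial R_i}{\partial u_i}\,\psi_i'(x_i^\star)\right).
\label{eq:diagonal}
\end{equation}
As $\partial R_i/\partial u_i\neq0$, every real diagonal matrix $D$ is produced by an affine rule.

\begin{lemma}
\label{lem:linear}
If $\psi(x^\star)=u^\star$ and $\rho(A+D)<1$, the rule sustains the steady state. Conversely, a rule which sustains it satisfies $\psi(x^\star)=u^\star$ and $\rho(A+D)\leq1$.
\end{lemma}

\begin{proof}
In the first case, $x^\star$ is a Lyapunov stable fixed point of the closed loop, and $(x^\star,u^\star)$ is interior to $\DD$. The first assertion follows.

Suppose that $\psi$ sustains the steady state. Start from $x^\star$, and let the thresholds increase to $x^\star$ and $Y^\star$. We get $\psi_i(x_i^\star)\geq u_i^\star$ and $R_i(x^\star,\psi_i(x_i^\star))\geq1$, whence $\psi(x^\star)=u^\star$. With $\eta=x-x^\star$ and $M=A+D$, the closed loop reads $\eta\mapsto M\eta+N(\eta)$. Here $N(0)=0$, and the Lipschitz constant of $N$ on a ball around $0$ tends to zero with the radius.

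Assume that $\rho(M)>1$. We use the Lyapunov--Perron construction of the unstable manifold. Choose $\theta\in(1,\rho(M))$ which is not the modulus of an eigenvalue. Let $\Pi_+$ and $\Pi_-$ be the real spectral projections for the moduli above and below $\theta$. For $v$ in the range $E$ of $\Pi_+$, consider the equations
\[
\eta_t=M^tv-\sum_{\tau=t}^{-1}M^{t-1-\tau}\Pi_+N(\eta_\tau)+\sum_{\tau<t}M^{t-1-\tau}\Pi_-N(\eta_\tau)\;,\qquad t\leq0\;,
\]
negative powers of $M$ being taken on $E$. The sums $\sum_{k<0}\theta^{-k}\|M^k\Pi_+\|$ and $\sum_{k\geq0}\theta^{-k}\|M^k\Pi_-\|$ are finite. So, for small $v$, the right--hand side is a contraction of a ball of radius $O(|v|)$ for the norm $\sup_{t\leq0}\theta^{-t}|\eta_t|$. Its fixed point satisfies
\[
\eta_{t+1}=M\eta_t+N(\eta_t)\;,\qquad\lim_{t\to-\infty}\eta_t=0\;,\qquad\eta_0=v+o(|v|)\;.
\]
The nonzero subspace $E$ contains a vector with a negative coordinate, say the $i$th. Taking for $v$ a small positive multiple of it, we get $(\eta_0)_i<0$. Choose $x_i^\flat$ strictly between $x_i^\star+(\eta_0)_i$ and $x_i^\star$. The states $x^\star+\eta_t$ tend to $x^\star$, and none of them is in $\VV^\psi$. This is a contradiction.
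\end{proof}

The next lemma is not new. The potential and the factorization in its proof are those of \citet{Givental}, and the positive critical point is from \citet{Rietsch}; see also \citep{OConnell}. We include the argument for completeness.

\begin{lemma}
\label{lem:toda}
Let $A$ be a real tridiagonal $n\times n$ matrix with zero diagonal, such that $q_j:=-a_{j,j+1}a_{j+1,j}>0$ for all $j<n$. Then $A+D$ is nilpotent for some real diagonal $D$.
\end{lemma}

\begin{proof}
Consider real arrays $(T_{k,j})_{1\leq j\leq k\leq n}$ whose last row is fixed, with $T_{n,j+1}-T_{n,j}=\log q_j$. For $1\leq j<k\leq n$, put
\[
p_{k,j}=e^{T_{k-1,j}-T_{k,j}}\;,\qquad r_{k,j}=e^{T_{k,j+1}-T_{k-1,j}}\;,
\]
and let $W$ be the sum of all these numbers. If $W\leq e^c$, then $T_{k,j+1}-c\leq T_{k-1,j}\leq T_{k,j}+c$. Hence the sublevel sets of $W$ are compact, and $W$ has a minimum. Set $p_{k,k}=r_{k,0}=0$. At the minimum, we have, for $k<n$,
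\begin{align}
p_{k+1,j}-r_{k+1,j}&=p_{k,j}-r_{k,j-1}&&(1\leq j\leq k)\;,\label{eq:critical}\\
r_{k+1,j}\,p_{k+1,j+1}&=p_{k,j}\,r_{k,j}&&(1\leq j<k)\;.\label{eq:square}
\end{align}
The first equation is $\partial W/\partial T_{k,j}=0$. In the second, both sides equal $e^{T_{k,j+1}-T_{k,j}}$.

The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off--diagonal entries. Let $\chi_k$ be this polynomial for size $k$, diagonal $p_{k,j}-r_{k,j-1}$ and products $-p_{k,j}r_{k,j}$. Define $B:\RR^k\to\RR^{k+1}$ and $C:\RR^{k+1}\to\RR^k$, in the standard bases, by
\[
Be_j=p_{k+1,j}e_j-r_{k+1,j}e_{j+1}\;,\qquad (Cv)_j=v_j+v_{j+1}\;.
\]
Then $BC$ is tridiagonal, with characteristic polynomial $\chi_{k+1}$. The matrix $CB$ is tridiagonal, with diagonal $p_{k+1,j}-r_{k+1,j}$ and products $-r_{k+1,j}p_{k+1,j+1}$. By~\eqref{eq:critical}--\eqref{eq:square}, its characteristic polynomial is $\chi_k$. Thus $\chi_{k+1}(\lambda)=\lambda\chi_k(\lambda)$. Since $\chi_1(\lambda)=\lambda$, we get $\chi_n(\lambda)=\lambda^n$. As $p_{n,j}r_{n,j}=q_j$, we may take $d_j=p_{n,j}-r_{n,j-1}$.
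\end{proof}

The last lemma gives three obstructions. Let $\mathcal S$ be the set of real square matrices $A$ with zero diagonal such that $\rho(A+D)\leq1$ for some real diagonal $D$.

\begin{lemma}
\label{lem:obstructions}
In each dimension, $\mathcal S$ is closed. Moreover, let $A\in\mathcal S$.
\begin{enumerate}
\item[(a)] If $A$ is $2\times2$, then $a_{12}a_{21}\leq1$.
\item[(b)] If the graph of $A$ is a directed cycle of length $k\geq3$, the product $c$ of the nonzero entries satisfies $|c|\leq2$.
\item[(c)] If the graph of $A$ is a star with center $0$ and leaves $1,\ldots,k$, where $k\geq3$ and $q_j:=-a_{0j}a_{j0}>0$ for all $j$, the sum of the $k-2$ smallest $q_j$ is at most $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A$ is $n\times n$ with zero diagonal and $\rho(A+D)\leq1$, then
\begin{equation}
\sum_id_i^2=\tr\big((A+D)^2\big)-\tr(A^2)\leq n-\tr(A^2)\;.
\label{eq:trace}
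\end{equation}
So $D$ stays bounded when $A$ does, and $\mathcal S$ is closed by continuity of $\rho$.

(a) The eigenvalues satisfy $(\lambda_1-\lambda_2)^2=(d_1-d_2)^2+4a_{12}a_{21}$, and $|\lambda_1-\lambda_2|\leq2$.

(b) Here $\tr(A^2)=0$. By~\eqref{eq:trace} and the arithmetic--geometric mean inequality, $|d_1\cdots d_k|\leq1$. The determinant $d_1\cdots d_k+(-1)^{k-1}c$ of $A+D$ also has modulus at most $1$.

(c) The characteristic polynomial of $A+D$ is $\varphi(\lambda)\prod_{j=1}^k(\lambda-d_j)$, where
\[
\varphi(\lambda)=\lambda-d_0+\sum_{j=1}^k\frac{q_j}{\lambda-d_j}=\lambda-d_0+\sum_{l=1}^m\frac{Q_l}{\lambda-b_l}\;.
\]
Here $b_1<\cdots<b_m$ are the distinct values of $d_1,\ldots,d_k$, and $Q_l$ is the sum of the $q_j$ such that $d_j=b_l$. Since the $Q_l$ are positive, $\varphi$ has a zero $z_l$ in each interval $(b_l,b_{l+1})$. The zeros of $\varphi$ are eigenvalues, and so is any value repeated among $d_1,\ldots,d_k$. Hence at most one of $d_1,\ldots,d_k$ is above $1$, and at most one is below $-1$.

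The numerator of $\varphi$ is monic of degree $m+1$. Let $\zeta,\zeta'$ be its two remaining roots. Then
\[
\frac{\varphi(\lambda)}{(\lambda-\zeta)(\lambda-\zeta')}=\frac{\prod_{l<m}(\lambda-z_l)}{\prod_{l\leq m}(\lambda-b_l)}=\sum_{l=1}^m\frac{w_l}{\lambda-b_l}\;,
\]
with $w_l>0$ by interlacing, and $\sum_lw_l=1$ by the behavior at infinity. Comparing residues, we find $Q_l=w_l(b_l-\zeta)(b_l-\zeta')$. This is at most $4w_l$ when $|b_l|\leq1$. So the $q_j$ with $|d_j|\leq1$ have a sum at most $4$, and there are at least $k-2$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:patterns}]
Assume (iii). After reordering the species, $A$ is block triangular, and its diagonal blocks are as in Lemma~\ref{lem:toda}. Hence $A+D$ is nilpotent for some real diagonal $D$. By~\eqref{eq:diagonal} and Lemma~\ref{lem:linear}, we obtain (i) and the last assertion. Clearly, (i) implies (ii).

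Assume that (iii) fails. Then the pattern contains one of the following, not necessarily as an induced subgraph: two opposite arcs of the same sign; a directed cycle of length at least $3$; three predator--prey links at one species. Indeed, suppose that it contains none. Within a strongly connected component, each arc lies on a directed cycle, which has length $2$, so the arc belongs to a predator--prey link. The links of the component form a connected graph with no cycle and with degrees at most $2$, that is, a path.

Let $A_0$ have entries $\pm3$ on the arcs of such a subgraph, with the signs of the pattern, and zeros elsewhere. For every diagonal $D$, the matrix $A_0+D$ is block diagonal, and one block has spectral radius above $1$ by Lemma~\ref{lem:obstructions}. Thus $A_0\notin\mathcal S$. Since $\mathcal S$ is closed, putting small entries on the other arcs gives a matrix $A\notin\mathcal S$ with exactly the prescribed pattern. The Lotka--Volterra model
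\[
R_i(x,u_i)=3-x_i+\sum_{j\neq i}a_{ij}(x_j-1)-u_i
\]
has the steady state $x^\star=u^\star=(1,\ldots,1)$, with interaction matrix $A$. By Lemma~\ref{lem:linear}, no single--species rule sustains it. So (ii) fails.
\end{proof}

For one prey shared by several predators, the obstruction is quantitative.

\begin{corollary}
\label{cor:star}
Suppose that the interaction matrix of a steady state is a star of $k\geq3$ predator--prey links, with $q_j=-a_{0j}a_{j0}$. If $\sum_jq_j<4$, some single--species rule sustains the steady state. If the $k-2$ smallest $q_j$ have a sum above $4$, none does.
\end{corollary}

\begin{proof}
Put $\mu=\frac12(\sum_jq_j)^{1/2}$, $d_0=-3\mu$ and $d_1=\cdots=d_k=\mu$. The characteristic polynomial of $A+D$ is $(\lambda-\mu)^{k-1}(\lambda+\mu)^2$, and Lemma~\ref{lem:linear} gives the first assertion. The second follows from Lemmas~\ref{lem:linear} and~\ref{lem:obstructions}(c).
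\end{proof}

Taking equal $q_j$ and large $k$ shows that the constant $4$ cannot be improved, uniformly in $k$, in either assertion.

\subsection{Share of the kernel for a Gompertz food chain}

By Proposition~\ref{pr:patterns}, single--species rules always work locally in a food chain. We now measure how much of the kernel can be secured, and show that Proposition~\ref{pr:bound} is sharp.

Let $n\geq2$ and $s\geq1$. Define the matrix $K$ by $(K\xi)_i=\xi_{i-1}-\xi_{i+1}$, with $\xi_0=\xi_{n+1}=0$: species $i$ feeds on species $i-1$ and is eaten by species $i+1$. Gompertz models are those which are affine in the logarithms of the biomasses \citep{Ives}. We take $\xi_i=\log x_i$ and $R_i=\exp\big(1+s(K\xi)_i-(2s+1)\xi_i-u_i\big)$, so that
\begin{equation}
\xi_i(t+1)=1+s\big(K\xi(t)\big)_i-2s\,\xi_i(t)-u_i(t)\;.
\label{eq:gompertz}
\end{equation}
The constraints are
\begin{equation}
\xi_i\geq-\delta\;,\qquad u_ix_i\geq\tfrac12\;,\qquad\text{where }\delta=\frac1{16s}\;.
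\label{eq:thresholds}
\end{equation}

\begin{proposition}
\label{pr:gompertz}
The model~\eqref{eq:gompertz}--\eqref{eq:thresholds} satisfies condition~\eqref{eq:corner}. With $h_n=\sqrt{2n\log(4n)}$, its single--species share satisfies
\begin{equation}
\big(17\sqrt n\,e^{h_n}\big)^{-n}\,s^{-n(n-1)/2}\;\leq\;\sigma\;\leq\;17^n\,s^{-n(n-1)/2}\;.
\label{eq:sharp}
\end{equation}
Moreover, a single--species rule secures a share at least $c_n\,s^{-n(n-1)/2}$, where $c_n>0$ depends only on $n$.
\end{proposition}

Thus the exponent $n(n-1)/2$ is exact for fixed $n$ and large $s$. In this regime, memory and time dependence gain at most a constant factor. For fixed $s$ and large $n$, we have $n^{-2}\log\sigma\to-\frac12\log s$. By~\eqref{eq:cubes} below, measuring volumes in biomasses instead of logarithms changes $\sigma$ by a factor between $e^{-3n}$ and $e^{3n}$, which affects neither conclusion.

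The lower bound in~\eqref{eq:sharp} comes from a policy which removes one mode of the chain per period. This is Richardson's iteration, with the eigenvalues taken in Leja's order, a device from numerical linear algebra \citep{Reichel}.
\medskip

\begin{proof}
\emph{The kernel and the upper bound.} On the cube $[-\delta,\delta]^n$, we have $|s(K\xi)_i-2s\xi_i|\leq\frac14$. With the minimal catch, the next value of $\xi_i$ is then at least $\frac34-\frac12e^{1/16}>0$. This proves~\eqref{eq:corner} and, by~\eqref{eq:kernel}, the cube lies in $\VV$. Next, let $\xi\in\VV$ have a positive largest coordinate $\xi_i$. Then
\begin{equation}
s(K\xi)_i-2s\xi_i\leq\tfrac1{16}-s\xi_i\;.
\label{eq:maximum}
\end{equation}
Acceptable efforts are positive, so~\eqref{eq:gompertz} gives $-\delta\leq\frac{17}{16}-s\xi_i$, and $\xi_i\leq18\delta$. In particular,
\begin{equation}
[-\delta,\delta]^n\subset\VV\subset[-\delta,33\delta]^n\;.
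\label{eq:cubes}
\end{equation}
Proposition~\ref{pr:bound}, with $m=n$, $\gamma_i=s$ and $\omega=34\delta$, gives the upper bound in~\eqref{eq:sharp}.
\medskip

\emph{An ordering of the modes.} Let $J=\diag\big((-1)^i\big)$ and $H=JK$. The matrix $H$ is symmetric and tridiagonal, with a zero diagonal and entries $\pm1$ next to it. Its spectrum lies in $[-2,2]$, and $HJ=-JH$. Put $P_0=1$. For $t=0,\ldots,n-1$, let $\lambda_{t+1}$ be an eigenvalue of $H$ at which $|P_t|$ is largest, and put $P_{t+1}(\lambda)=(\lambda-\lambda_{t+1})P_t(\lambda)$. Set
\[
m_t=|P_t(\lambda_{t+1})|=\|P_t(H)\|_2\;,\qquad 0\leq t<n\;.
\]
The entry $(1,t+1)$ of $P_t(H)$ is $\pm1$, so that $m_t\geq1$. Hence $\lambda_1,\ldots,\lambda_n$ are distinct, and $P_n(H)=0$. We also have $m_0=1$ and $m_{t+1}\leq4m_t$.

The product $m_0\cdots m_{n-1}=\prod_{j<k}|\lambda_k-\lambda_j|$ is the modulus of a Vandermonde determinant. In this determinant, we may replace the powers of $\lambda$ by the monic Chebyshev polynomials of $[-2,2]$, which are bounded by $2$ there. Hadamard's inequality gives
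\[
\sum_{t<n}\log m_t\leq\frac n2\log(4n)\;.
\]
Let $h=\log m_\tau$ be the largest term. Then $\tau\geq h/\log4$, and $\log m_{\tau-j}\geq\max(h-j\log4,0)$ for $0\leq j\leq\tau$. So the sum is at least $h^2/(2\log4)$. As $\log4<2$, we deduce that
\begin{equation}
m_t\leq e^{h_n}\;,\qquad0\leq t<n\;.
\label{eq:leja}
\end{equation}

\emph{The lower bound.} Define $D_t=\diag\big(d_i(t)\big)$ by
\begin{equation}
d_i(t)=(-1)^{i+t+1}\lambda_{t+1}\;,\qquad0\leq t<n\;,
\label{eq:gains}
\end{equation}
extended to all $t$ with period $n$. Apply the single--species policy
\begin{equation}
u_i(t)=1-s\big(2+d_i(t)\big)\xi_i(t)\;.
\label{eq:rule}
\end{equation}
If $\xi(t)\in[-\delta,\delta]^n$, then $u_i(t)\geq\frac34$, and the catch is at least $\frac34e^{-1/16}>\frac12$. So a trajectory which stays in this cube is acceptable.

The closed loop is $\xi(t+1)=s(K+D_t)\xi(t)$. For $t<n$, we have
\[
(K+D_t)J^t=J\big(H-(-1)^t\lambda_{t+1}\big)J^t=(-1)^tJ^{t+1}(H-\lambda_{t+1})\;.
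\]
By induction, $\xi(t)=\pm s^tJ^tP_t(H)\xi(0)$ for $t\leq n$. In particular,
\begin{equation}
(K+D_{n-1})\cdots(K+D_0)=0\;,
\label{eq:deadbeat}
\end{equation}
and $\xi(t)=0$ for $t\geq n$. Let $v_1,\ldots,v_n$ be orthonormal eigenvectors of $H$ for $\lambda_1,\ldots,\lambda_n$. Suppose that $\xi(0)$ lies in the box
\begin{equation}
|\langle\xi(0),v_j\rangle|\leq\varepsilon\,\delta\,s^{1-j}\;,\qquad j=1,\ldots,n\;,
\label{eq:box}
\end{equation}
with $\varepsilon=n^{-1/2}e^{-h_n}$. The component of $s^tP_t(H)\xi(0)$ along $v_j$ vanishes if $j\leq t$. By~\eqref{eq:leja}, it has modulus at most $\delta/\sqrt n$ if $j>t$. Hence $\|\xi(t)\|_2\leq\delta$ for all $t$, and the box is secured. Its volume is $(2\varepsilon\delta)^ns^{-n(n-1)/2}$, while $\vol\VV\leq(34\delta)^n$. This proves~\eqref{eq:sharp}.
\medskip

\emph{A stationary rule.} By Lemma~\ref{lem:toda}, $K+D$ is nilpotent for a real diagonal $D$ depending only on $n$. Use~\eqref{eq:rule} with these constant $d_i$. Choose now an orthonormal basis $v_1,\ldots,v_n$ in which $K+D$ is strictly upper triangular, so that $(K+D)^tv_j=0$ for $j\leq t$. From the box~\eqref{eq:box}, we get
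\[
\|\xi(t)\|_2\leq\varepsilon\,\delta\,n\max_{0\leq\tau<n}\|(K+D)^\tau\|_2\quad\text{for all } t\;.
\]
For a small enough $\varepsilon$ depending only on $n$, this ensures $|\xi_i(t)|\leq\delta$ and $u_i(t)\geq\frac34$. The box is then secured, and we may take $c_n=(\varepsilon/17)^n$.
\end{proof}

\subsection{Share of the kernel for a Lotka--Volterra food chain}

A loss of the same order occurs for Lotka--Volterra models. With $n\geq2$ and $s\geq1$ as before, let now $\xi_i=x_i-1$ and
\begin{equation}
R_i(x,u_i)=2+s(K\xi)_i-2s\,\xi_i-u_i\;.
\label{eq:LV}
\end{equation}

\begin{corollary}
\label{cor:LV}
The model~\eqref{eq:LV}, with the constraints~\eqref{eq:thresholds}, satisfies condition~\eqref{eq:corner}, and
\[
(6s)^{-2n^2}\;\leq\;\sigma\;\leq\;17^n\big(s-\tfrac1{16}\big)^{-n(n-1)/2}\;.
\]
In particular, $\sigma=e^{-\Theta(n^2)}$ as $n\to\infty$, for each fixed $s\geq2$.
\end{corollary}

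\begin{proof}
From $\xi\in[-\delta,\delta]^n$, the minimal catch leaves a biomass at least $\frac{15}{16}\cdot\frac74-\frac12>1$. On $\VV$, an acceptable effort must give $R_i>0$, so that~\eqref{eq:maximum} yields $\xi_i\leq33\delta$. Hence~\eqref{eq:corner} and~\eqref{eq:cubes} hold again. Proposition~\ref{pr:bound}, with $\gamma_i=s(1-\delta)=s-\frac1{16}$, gives the upper bound.

For the lower bound, take the gains~\eqref{eq:gains} and the policy
\[
u_i(t)=1-2s\,\xi_i(t)-\frac{\big(s\,d_i(t)-1\big)\xi_i(t)}{1+\xi_i(t)}\;.
\]
On $[-\delta,\delta]^n$, the catch is at least $\frac{15}{16}\cdot\frac78-\frac3{16}>\frac12$. The closed loop is
\[
\xi(t+1)=s(K+D_t)\xi(t)+N\big(\xi(t)\big)\;,\qquad N_i(\xi)=s\,\xi_i\,(K\xi)_i\;.
\]
In the maximum norm, $\|s(K+D_t)\|\leq4s$ and $\|N(\xi)\|\leq2s\|\xi\|^2$. So, in the cube, one step multiplies the norm by at most $5s$. Let $\|\xi(0)\|\leq r:=(5s)^{-2n}$. Then $\|\xi(t)\|\leq(5s)^tr\leq\delta$ for $t\leq n$. By~\eqref{eq:deadbeat},
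\[
\|\xi(n)\|\leq\sum_{t=0}^{n-1}(4s)^{n-1-t}\,2s\,(5s)^{2t}r^2\leq(5s)^{2n}r^2=r\;.
\]
The policy has period $n$, so it secures $[-r,r]^n$. Therefore $\sigma\geq(16sr/17)^n\geq(6s)^{-2n^2}$.
\end{proof}

\section{Numerical application to the Peruvian hake--anchovy model}
\label{sec:peru}

The chains above are constructed examples. We now take the model fitted by \citet{ODOT} for anchovy $y$ and hake $z$:
\begin{align*}
y(t+1)&=y(t)\big(R-\tfrac R\kappa y(t)-\alpha z(t)-v(t)\big)\;,\\
z(t+1)&=z(t)\big(L+\beta y(t)-w(t)\big)\;.
\end{align*}
With biomasses in millions of tonnes, $R=2.25$, $L=0.945$, $\kappa=67.113$, $\alpha=1.22$ and $\beta=0.04845$. We use their biomass thresholds $y^\flat=7$ and $z^\flat=0.2$, and the largest catch thresholds that they report, $Y^\flat=5.399$ and $Z^\flat=0.0568$. By their Corollary~4, the kernel is
\[
\VV=\Big\{(y,z)\;\Big|\;y\geq7,\ \ 0.2\leq z\leq\frac1\alpha\Big(R-\frac R\kappa y-\frac{12.399}{y}\Big)\Big\}\;.
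\]
Direct integration shows that its area is less than $17.2$, and we have $z\leq0.7874$ on it. For $0.3\leq z\leq0.65$, its horizontal section has length
\[
\ell(z)=\frac\kappa R\sqrt{(R-\alpha z)^2-4\times12.399\,R/\kappa}\;.
\]

We argue as for~\eqref{eq:width}. Under a single--species policy, $w(0)$ depends only on $z(0)=z$, and $z(1)$ must lie in $[0.2,0.7874]$. So the secured part of the section has length at most $0.5874/(\beta z)\leq12.13/z$. The function $\ell(z)-12.13/z$ is concave, and exceeds the following values.
\[
\begin{array}{c|ccccc}
z&0.3&0.4&0.5&0.6&0.65\\ \hline
\ell(z)-12.13/z&0.5&5.4&5.9&3.6&1.5
\end{array}
\]
By concavity, its integral over $[0.3,0.65]$ is at least the trapezoidal sum, which exceeds $1.46$. Hence, at these thresholds, \emph{every single--species policy fails on more than $8\%$ of the viability kernel}.

Locally, on the other hand, Proposition~\ref{pr:patterns} applies. At the steady state with biomasses $(y^\star,z^\star)=(7,0.2)$, the strength of the link is $q=\alpha\beta y^\star z^\star\approx0.083$. The diagonal $(-\sqrt q,\sqrt q)$ makes the Jacobian nilpotent. By~\eqref{eq:diagonal}, it corresponds, after rounding, to the rules
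\[
v=0.771+0.150\,(y-7)\;,\qquad w=0.284+3.56\,(z-0.2)\;.
\]

\citet{ODOT} mention mackerel and horse mackerel among the other predators of anchovy. Adding one of them, linked only to anchovy, leaves a predator--prey path. Adding both gives a star with three links, for which the sign pattern alone no longer guarantees a single--species rule. We do not claim that the obstruction occurs in this ecosystem: three links as weak as that of hake would satisfy the sufficient condition of Corollary~\ref{cor:star}.

\section{Conclusion}

The explicit viability kernel of \citet{ODOT} cannot in general be secured by managing each species from its own surveys. Under their condition on the thresholds, the share that can be secured in a strongly interacting food chain may decay like $e^{-cn^2}$, whatever the policy. For our Gompertz chain, we have found the exact leading exponent. For smooth, stationary, memoryless rules near a steady state, predator--prey paths are the only strongly connected patterns which are manageable at all interaction strengths.

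We have not determined the leading exponent for the Lotka--Volterra chain, nor for general food webs. The classification of sign patterns for rules with a kink at the steady state also remains open.

\begin{thebibliography}{99}

\bibitem[Anderson and Moore(1981)]{AM}
B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Transactions on Automatic Control}, 26, 1981.

\bibitem[Aubin(1991)]{Aubin}
J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, Boston, 1991.

\bibitem[De~Lara et~al.(2012)]{DOOT}
M.~De~Lara, E.~Oca\~na, R.~Oliveros-Ramos, and J.~Tam. Ecosystem viable yields. \emph{Environmental Modeling and Assessment}, 17, 2012. arXiv:1104.4266.

\bibitem[Drew et~al.(2000)]{DJOV}
J.~H. Drew, C.~R. Johnson, D.~D. Olesky, and P.~van~den Driessche. Spectrally arbitrary patterns. \emph{Linear Algebra and its Applications}, 308, 2000.

\bibitem[Friedland(1977)]{Friedland}
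S.~Friedland. Inverse eigenvalue problems. \emph{Linear Algebra and its Applications}, 17, 1977.

\bibitem[Gajardo et~al.(2021)]{GHP}
P.~Gajardo, C.~Hermosilla, and A.~Picarelli. On the set of robust sustainable thresholds for uncertain control systems. arXiv:2101.04392, 2021.

\bibitem[Givental(1996)]{Givental}
A.~Givental. Stationary phase integrals, quantum Toda lattices, flag manifolds and the mirror conjecture. arXiv:alg-geom/9612001, 1996.

\bibitem[Ives et~al.(2003)]{Ives}
A.~R. Ives, B.~Dennis, K.~L. Cottingham, and S.~R. Carpenter. Estimating community stability and ecological interactions from time-series data. \emph{Ecological Monographs}, 73, 2003.

\bibitem[Kim et~al.(2018)]{Kim}
E.~S. Kim et al. Automatic generation of communication requirements for enforcing multi-agent safety. arXiv:1804.04345, 2018.

\bibitem[Lin and Bitar(2020)]{LB}
W.~Lin and E.~Bitar. Decentralized control of constrained linear systems via assume-guarantee contracts. arXiv:2004.03262, 2020.

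\bibitem[May(1973)]{May}
R.~M. May. Qualitative stability in model ecosystems. \emph{Ecology}, 54, 1973.

\bibitem[Oca\~na~Anaya et~al.(2009)]{ODOT}
E.~Oca\~na~Anaya, M.~De~Lara, R.~Oliveros-Ramos, and J.~Tam. Viability kernel for ecosystem management models. arXiv:0906.3506, 2009.

\bibitem[O'Connell(2013)]{OConnell}
N.~O'Connell. Geometric RSK and the Toda lattice. arXiv:1308.4631, 2013.

\bibitem[Quirk and Ruppert(1965)]{QR}
J.~Quirk and R.~Ruppert. Qualitative economics and the stability of equilibrium. \emph{Review of Economic Studies}, 32, 1965.

\bibitem[Regnier and De~Lara(2014)]{RD}
E.~Regnier and M.~De~Lara. Robust viable analysis of an ecosystem model. Working paper halshs-00786409v2, 2014.

\bibitem[Reichel(1991)]{Reichel}
L.~Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra and its Applications}, 154--156, 1991.

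\bibitem[Rietsch(2006)]{Rietsch}
K.~Rietsch. A mirror construction for the totally nonnegative part of the Peterson variety. \emph{Nagoya Mathematical Journal}, 183, 2006.

\bibitem[Seiler et~al.(2004)]{SPH}
P.~Seiler, A.~Pant, and K.~Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Transactions on Automatic Control}, 49, 2004.

\bibitem[Wang and Davison(1973)]{WD}
S.-H. Wang and E.~J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Transactions on Automatic Control}, 18, 1973.

\end{thebibliography}

\end{document}
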